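\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Leb}{\mathcal{L}^1}
\newcommand{\di}{\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\title{Learning Energies from Evolutions of Critical Points:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almi, Fornasier, and Huber proved that least squares estimators, computed from finitely many evolutions of critical points, recover in the limit the gradient of the driving energy on the region explored by the data. We give a direct proof of their theorem, with an explicit constant. It consists of one comparison inequality and needs neither $\Gamma$-convergence nor an auxiliary minimum problem. We also give a short proof of their compactness theorem, which produces the observed evolutions as vanishing viscosity limits. Here compactness follows from the theorems of Stone--Weierstrass and Helly, and the dissipation at jumps is identified without constructing limit transitions or optimal ones.
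\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Evolutions of critical points as singular limits}

A system which relaxes quickly in a slowly varying energy landscape spends most of its time near critical points. A model for this behavior, with an energy $E\colon[0,T]\times\R^d\to\R$ and an external force $u$, is
\begin{equation}\label{e.flow}
\left\{\begin{array}{l}
\varepsilon\dot x(t)=-\nabla_xE(t,x(t))+u(t)\,,\\[1mm]
\dot u(t)=f(u(t))\,,\\[1mm]
(x(0),u(0))=(x_0,u_0)\,.
\end{array}\right.
\end{equation}
The limits of its solutions as $\varepsilon\to0$ are called \emph{evolutions of critical points}. They satisfy $\nabla_xE(t,x(t))=u(t)$ for almost every $t$, and they may jump. Their existence is delicate, because the energy estimate controls $\int|\nabla_xE-u||\dot x|\,\di t$, and the weight in this integral vanishes at critical points.

For $u=0$, the limit was studied by Zanini \cite{Z} under transversality conditions, and by Agostiniani and Rossi \cite{AR} for energies with isolated critical points. Almi, Fornasier, and Huber adapted the latter proof to \eqref{e.flow} in \cite[Theorem~2.8]{AFH}. That proof establishes compactness and lower semicontinuity for reparametrized transition curves. It then constructs the limit on a countable dense set of times, extends it, and checks pointwise convergence and the existence of one-sided limits by further diagonal arguments. Scilla and Solombrino \cite{SS} observed that the convergence statement needs only part of the analysis of transitions. More recently, non-isolated critical points were treated in \cite{AFKS}, for a different approximation scheme in metric spaces, and in \cite{ARS}, for nonsmooth energies on Hilbert spaces, through limits of graphs and a selection argument. We stay in the setting of \cite{AFH}.

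\subsection{Recovering the energy from observed evolutions}

Given $N$ evolutions of critical points $(x^i,u^i)$, one estimates $E$ by minimizing
\[
\J_N(F)=\frac1{NT}\sum_{i=1}^N\int_0^T|\nabla_xF(t,x^i(t))-u^i(t)|^2\,\di t
\]
over a finite dimensional set $V_N$ of competitors. The main result of \cite{AFH}, Theorem~4.11 there, states that the minimizers converge, along subsequences and after a second limit in a tolerance $\delta$, to an energy with zero mean-field discrepancy. Its proof follows the variational approach of \cite{BFHM}. It introduces a second functional, with a different integrand, on the viscous trajectories, proves a Wasserstein estimate and $\Gamma$-convergence for it, shows that its minimizers exist and converge, and finally transfers the conclusion to $\J_N$.

We prove this theorem, and the compactness theorem which supplies its data, from first principles. The two proofs share only the energy estimate of Lemma~\ref{l.apriori}, so a reader interested in the learning theorem can go from that lemma directly to Section~\ref{s.learning}.

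\medskip
\noindent{\bf 1. Compactness by uniform approximation} (Theorem~\ref{t.compact}). If $\nabla_x\varphi$ vanishes near the critical set, then $\varphi(t,x_\varepsilon(t))$ has uniformly bounded variation. Such functions $\varphi$ form an algebra which separates points, so they approximate the coordinate functions uniformly. This gives at once pointwise convergence, one-sided limits, and continuity away from the atoms of the dissipation measure.

The ingredients have well-known precedents. Composing with a function which absorbs a degenerate weight, and using the associated geodesic distance, are standard in the theory of phase transitions \cite{M,Ba}. Reduction to a dense or separating family of scalar functions is familiar from tightness criteria \cite{EK,J}. The extension of Helly's theorem by uniform approximation is in \cite{F}. At jumps we discard a small set of values of a scalar function, in the spirit of the Sard-type condition of \cite{ARS}. To our knowledge, the Stone--Weierstrass argument has not been applied to \eqref{e.flow} before.

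\medskip
\noindent{\bf 2. Learning by direct comparison} (Theorem~\ref{t.main}). We use the same integrand for the observed and for the viscous trajectories. The two functionals then differ by $O(\delta)$ uniformly, and it suffices to test minimality against one sequence approximating $E$. This is the usual comparison for empirical risk minimization, see, e.g., \cite{CS}. The Lipschitz bound behind it also appears in the proof of \cite[Proposition~4.5]{AFH}.

\medskip
\noindent{\bf Notation.} We write $\B_R$ for the closed ball of radius $R$ about the origin of $\R^d$, and we set $Q:=[0,T]\times\B_R$. The Lebesgue measure on $\R$, or on $[0,T]$, is denoted by $\Leb$. Finite positive measures on a compact set converge \emph{narrowly} if the integrals of all continuous functions converge. Any sequence with bounded masses has a narrowly convergent subsequence. For a curve $x$ on $[0,T]$, we denote by $x_-(t)$ and $x_+(t)$ its left and right limits, with the convention $x_-(0):=x(0)$, $x_+(T):=x(T)$ of \cite{AR}. Statements of \cite{AFH} are numbered as in the arXiv version.

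\section{The controlled system and its singular limit}

\subsection{Assumptions and energy estimate}

The hypotheses are those of \cite{AFH}:
\begin{itemize}
\item[(E1)] $E\in C^1([0,T]\times\R^d)$, and $\nabla_xE$ is locally Lipschitz in $x$, uniformly in $t$;
\item[(E2)] $|\partial_tE|\le C_1+C_2E$ for some $C_1,C_2>0$;
\item[(E3)] $E(t,x)\ge C_3|x|^p-C_4$ for some $C_3,C_4>0$ and $p>1$;
\item[(E4)] for all $(t,u)$, every point of $C(t,u):=\{x\in\R^d:\nabla_xE(t,x)=u\}$ is isolated;
\item[(E5)] $f\colon\R^d\to\R^d$ is locally Lipschitz and $|f(u)|\le C_f(1+|u|)$.
\end{itemize}
Condition (E4) is used only in Section~\ref{s.compact}. We set $\overline E(t,x,u):=E(t,x)-u\cdot x$. To a solution $(x_\varepsilon,u)$ of \eqref{e.flow}, whose second component does not depend on $\varepsilon$, we associate the measure $\nu_\varepsilon$ on $[0,T]$ with density
\begin{equation}\label{e.density}
\varepsilon|\dot x_\varepsilon|^2=|\nabla_xE(t,x_\varepsilon)-u|\,|\dot x_\varepsilon|=\frac1\varepsilon|\nabla_xE(t,x_\varepsilon)-u|^2\,.
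\end{equation}

\begin{lemma}\label{l.apriori}
Let $K\subset\R^d\times\R^d$ be compact. There exist $R,C_0>0$ such that, for all $\varepsilon>0$ and $(x_0,u_0)\in K$, the solution of \eqref{e.flow} exists on $[0,T]$, stays in $\B_R\times\B_R$, and satisfies $\nu_\varepsilon([0,T])\le C_0$. Moreover, for $s\le t$,
\begin{equation}\label{e.energy}
\overline E(t,x_\varepsilon(t),u(t))+\nu_\varepsilon([s,t])=\overline E(s,x_\varepsilon(s),u(s))+\int_s^t[\partial_tE(\tau,x_\varepsilon)-f(u)\cdot x_\varepsilon]\,\di\tau\,.
\end{equation}
\end{lemma}

\begin{proof}
On the interval of existence, \eqref{e.energy} is the chain rule. By (E5) and Gronwall's lemma, $|u|,|f(u)|\le\rho$ on $[0,T]$ for some $\rho=\rho(K)>0$. By (E3) there is $A\ge0$ with $2\rho|y|\le E(t,y)+A$ for all $(t,y)$. Hence $e(t):=\overline E(t,x_\varepsilon(t),u(t))+A$ satisfies $e\ge\frac12(E(t,x_\varepsilon)+A)\ge\rho|x_\varepsilon|$, and (E2) gives
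\[
\dot e+\varepsilon|\dot x_\varepsilon|^2\le C_1+(2C_2+1)e\,.
\]
Gronwall's lemma bounds $e$, and thus $x_\varepsilon$, uniformly. So the solution is global, and integrating the last inequality bounds $\nu_\varepsilon([0,T])$.
\end{proof}

\subsection{Compactness by uniform approximation}\label{s.compact}

For $x_1\ne x_2$, the cost of a transition at time $t$ is
\[
c_t(x_1,x_2;u):=\inf_\theta\int_0^1|\nabla_xE(t,\theta(s))-u|\,|\theta'(s)|\,\di s\,.
\]
The infimum is taken over the \emph{admissible} curves. These are the continuous $\theta\colon[0,1]\to\R^d$ from $x_1$ to $x_2$ which belong to $C(t,u)$ for only finitely many $s$, and are locally Lipschitz on the rest of $(0,1)$. One also sets $c_t(x_1,x_1;u):=0$. The following is \cite[Theorem~2.8]{AFH}.

\begin{theorem}\label{t.compact}
Let $\varepsilon_n\to0$ and $(x_0^n,u_0^n)\to(x_0,u_0)$, and let $(x_n,u_n)$ be the corresponding solutions of \eqref{e.flow}. There exist a bounded curve $x$, a continuous curve $u$, and a finite positive measure $\nu$ on $[0,T]$ such that, along a subsequence:
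\begin{itemize}
\item[(a)] $x_n\to x$ at every point of $[0,T]$ and in $L^q$ for all $1\le q<\infty$, and $u_n\to u$ uniformly;
\item[(b)] $\dot u=f(u)$ and $u(0)=u_0$;
\item[(c)] the limits $x_-(t)$, for $t>0$, and $x_+(t)$, for $t<T$, exist and belong to $C(t,u(t))$;
\item[(d)] the at most countable set $J:=\{t:\nu(\{t\})>0\}$ is the set of discontinuity points of $x$;
\item[(e)] for all $0\le s\le t\le T$,
\[
\overline E(t,x_+(t),u(t))+\nu([s,t])=\overline E(s,x_-(s),u(s))+\int_s^t[\partial_tE(\tau,x)-f(u)\cdot x]\,\di\tau\,;
\]
\item[(f)] $\nu(\{t\})=c_t(x_-(t),x_+(t);u(t))$ for every $t\in J$.
\end{itemize}
\end{theorem}

Let $u$ be defined by (b). Then $u_n\to u$ uniformly, by continuous dependence on the initial datum. Lemma~\ref{l.apriori} provides a common radius $R$ and, after extracting a subsequence, a narrow limit $\nu$ of the measures $\nu_n$ associated with $(x_n,u_n)$. Set
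\[
g_n(t,y):=|\nabla_xE(t,y)-u_n(t)|\,,\qquad g(t,y):=|\nabla_xE(t,y)-u(t)|\,.
\]
Then $g_n\to g$ uniformly on $Q$, and $\nu_n$ has density $g_n(t,x_n)|\dot x_n|$. By (E4), each compact set $Z_t:=\{y\in\B_R:g(t,y)=0\}$ is finite.

Let $\D$ consist of the restrictions to $Q$ of those $\varphi\in C^1(\R^{1+d})$ such that, for some $\kappa=\kappa(\varphi)>0$,
\[
\nabla_x\varphi=0\quad\text{on }\{(t,y)\in Q:g(t,y)<\kappa\}\,.
\]

\begin{lemma}\label{l.dense}
The set $\D$ is dense in $C(Q)$. For each $\varphi\in\D$ there is $L_\varphi>0$ such that, for all large $n$ and all $s\le t$,
\begin{equation}\label{e.bv}
|\varphi(t,x_n(t))-\varphi(s,x_n(s))|\le L_\varphi\big(t-s+\nu_n([s,t])\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
For large $n$ we have $g_n\ge\kappa/2$ wherever $\nabla_x\varphi\ne0$ in $Q$. Thus $|\partial_t\varphi|\le L_\varphi$ and $|\nabla_x\varphi|\le L_\varphi g_n$ on $Q$ for a suitable $L_\varphi$, and \eqref{e.bv} follows from the chain rule.

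The set $\D$ is an algebra containing the constants and the function $(t,y)\mapsto t$. By the Stone--Weierstrass theorem, it remains to separate two distinct points $(t,a),(t,b)\in Q$. Take $\zeta\in C^1_c(\R^d)$ equal to $1$ near $a$ and to $0$ near every other point of the finite set $Z_t\cup\{b\}$. The compact set $S:=\B_R\cap\supp\nabla\zeta$ misses $Z_t$. Hence there are $h,\kappa>0$ such that $g(s,y)\ge\kappa$ for $y\in S$ and $|s-t|\le h$. If $\chi\in C^1_c((t-h,t+h))$ and $\chi(t)=1$, then $\chi(s)\zeta(y)$ belongs to $\D$ and separates the two points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.compact}]
\emph{Convergence.} For $k\in\mathbb N$, choose $\Phi_k\in\D^d$ with $|\Phi_k(t,y)-y|\le1/k$ on $Q$. For fixed $k$, the curves $\Phi_k(\cdot,x_n(\cdot))$ are uniformly bounded and, by \eqref{e.bv}, have uniformly bounded variation. Helly's theorem and a diagonal extraction give a subsequence along which they converge pointwise, for every $k$, to a curve $y_k$ of bounded variation. Then $\limsup_n|x_n(t)-y_k(t)|\le1/k$ for all $t$ and $k$. So $x_n(t)$ is a Cauchy sequence, and its limit satisfies
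\[
\sup_{t\in[0,T]}|x(t)-y_k(t)|\le1/k\,.
\]
Dominated convergence completes (a). Since $\limsup_n\nu_n([s,t])\le\nu([s,t])$, estimate \eqref{e.bv} shows that each $y_k$ is continuous at every point outside $J$. Being the uniform limit of the $y_k$, the curve $x$ has one-sided limits everywhere and is continuous at every point outside $J$.

\smallskip
\emph{Criticality and energy balance.} By \eqref{e.density},
\[
\int_0^Tg(t,x(t))^2\,\di t=\lim_n\varepsilon_n\nu_n([0,T])=0\,.
\]
So $g(t,x(t))=0$ on a dense set of times, and (c) follows by continuity of $g$.

We can pass to the limit in \eqref{e.energy} on any interval $[s',t']$ whose boundary relative to $[0,T]$ misses $J$. Letting $s'\uparrow s$ and $t'\downarrow t$ outside $J$, with $s'=0$ if $s=0$ and $t'=T$ if $t=T$, we obtain (e). In particular,
\begin{equation}\label{e.drop}
\nu(\{t\})=\overline E(t,x_-(t),u(t))-\overline E(t,x_+(t),u(t))\,.
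\end{equation}
Hence $x_-(t)\ne x_+(t)$ for $t\in J$, which completes (d).

\smallskip
\emph{Jumps.} Fix $t\in J$, and write $x_\pm:=x_\pm(t)$, $w:=g(t,\cdot)$, and $c:=c_t(x_-,x_+;u(t))$. The chain rule on the finitely many locally Lipschitz pieces of an admissible curve $\theta$ bounds the right-hand side of \eqref{e.drop} by $\int_0^1w(\theta)|\theta'|\,\di s$. Thus $\nu(\{t\})\le c$.

For the converse, let $\psi(y)$ be the infimum of $\int_0^1w(\theta)|\theta'|\,\di s$ over polygonal paths in $\B_R$ from $x_-$ to $y$. A polygonal path in $\B_R$ with nondegenerate edges is admissible, since $Z_t$ is finite. Therefore $\psi(x_+)\ge c$, while $\psi(x_-)=0$. Appending a segment gives $|\psi(y)-\psi(z)|\le|y-z|\max_{[y,z]}w$. Hence $\psi$ and $v_n:=\psi\circ x_n$ are Lipschitz, and
\[
|\dot v_n|\le w(x_n)|\dot x_n|\quad\text{a.e.\ in }[0,T]\,.
\]
Given $\alpha>0$, cover the finite set $\psi(Z_t)$ by an open set $U\subset\R$ with $\Leb(U)<\alpha$. On the compact set $\{y\in\B_R:\psi(y)\notin U\}$ the function $w$ is bounded away from zero. So, for small $h$ and large $n$, we have $w\le(1+\alpha)g_n(s,\cdot)$ on this set for all $s\in[a,b]:=[t-h,t+h]\cap[0,T]$. The image under $v_n$ of $I_n:=\{s\in[a,b]:v_n(s)\notin U\}$ contains all values between $v_n(a)$ and $v_n(b)$ except those in $U$. By the one-dimensional area formula,
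\[
|v_n(b)-v_n(a)|-\alpha\le\Leb(v_n(I_n))\le\int_{I_n}|\dot v_n|\,\di s\le(1+\alpha)\,\nu_n([a,b])\,.
\]
Letting $n\to\infty$, then $h\to0$, and then $\alpha\to0$, we get $c\le\psi(x_+)-\psi(x_-)\le\nu(\{t\})$. This proves (f).
\end{proof}

\section{Learning of the energy}\label{s.learning}

\subsection{The variational problem}

We recall the setting of \cite[Section~4]{AFH}. The initial data $(x_0^i,u_0^i)$, $i\in\mathbb N$, lie in the compact support of a probability measure $\eta_0$ on $\R^d\times\R^d$, and $R$ is given by Lemma~\ref{l.apriori} with $K=\supp\eta_0$. Let $(x^i_\varepsilon,u^i)$ be the corresponding solutions of \eqref{e.flow}. The observations are the pairs $(x^i,u^i)$, where
\[
x^i_\varepsilon\to x^i\quad\text{in }L^1((0,T);\R^d)\text{ as }\varepsilon\to0\,.
\]
As in \cite{AFH}, this convergence is a hypothesis. Throughout this section $\varepsilon$ may be restricted to a null sequence, and Theorem~\ref{t.compact} with a diagonal extraction provides one for which the hypothesis holds. By \eqref{e.density} and Lemma~\ref{l.apriori} we have $\int_0^T|\nabla_xE(t,x^i_\varepsilon)-u^i|^2\,\di t\le C_0\varepsilon$, so that
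\begin{equation}\label{e.critical}
\nabla_xE(t,x^i(t))=u^i(t)\quad\text{for a.e.\ }t\in[0,T]\,.
\end{equation}

The class of competitors is
\[
X_{M,R}:=\{F\in W^{2,\infty}_{\rm loc}([0,T]\times\R^d):\|F\|_{W^{2,\infty}(Q)}\le M\}\,,
\]
and, as in \cite{AFH}, it is assumed to contain $E$. We normalize the norm so that $\nabla_xF$ is bounded by $M$ and $M$-Lipschitz on $Q$; an equivalent norm changes only the constant in \eqref{e.main}. By the Ascoli--Arzel\`a theorem, every sequence in $X_{M,R}$ has a subsequence converging in $W^{1,\infty}(Q)$. The limit obeys the same bound. It is the restriction of an element of $X_{M,R}$, because $W^{2,\infty}$ functions on a bounded Lipschitz domain extend to the whole space \cite[Chapter~VI]{St}.

For a finite positive measure $\mu$ on $Q\times\B_R$, let $\bar\mu$ be its marginal on $Q$, and set
\[
\J_\mu(F):=\frac1T\int_{Q\times\B_R}|\nabla_xF(t,x)-u|^2\,\di\mu(t,x,u)\,.
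\]
Convergence in $W^{1,\infty}(Q)$ implies uniform convergence of the integrands, which are continuous. Therefore, for competitors in $X_{M,R}$,
\begin{equation}\label{e.cont}
\mu_k\to\mu\text{ narrowly and }F_k\to F\text{ in }W^{1,\infty}(Q)\quad\Longrightarrow\quad\J_{\mu_k}(F_k)\to\J_\mu(F)\,.
\end{equation}
The empirical measures of the observed and of the viscous trajectories are
\[
\eta^N:=\Big(\frac1N\sum_{i=1}^N\delta_{(x^i(t),u^i(t))}\Big)\otimes\Leb\,,\qquad
\eta^N_\varepsilon:=\Big(\frac1N\sum_{i=1}^N\delta_{(x^i_\varepsilon(t),u^i(t))}\Big)\otimes\Leb\,,
\]
so that $\J_N=\J_{\eta^N}$. In \cite{AFH} the functional $\J_N$ is written without the factor $1/T$, which does not affect its minimizers.

\begin{definition}
A sequence of finite dimensional sets $V_N\subset X_{M,R}$ has the \emph{uniform approximation property} with respect to $\mu$ if, for each $F\in X_{M,R}$, there are $F_N\in V_N$ which converge to $F$, together with their first derivatives, uniformly on $\supp\bar\mu$.
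\end{definition}

Finally, given $\delta>0$, the viscosity $\varepsilon_N$ is chosen in the proof of \cite[Proposition~4.5]{AFH} so that $\|x^i_{\varepsilon_N}-x^i\|_{L^1}<\delta$ for all $i\le N$. We need only the average of these conditions:
\begin{equation}\label{e.choice}
d_N:=\frac1N\sum_{i=1}^N\|x^i_{\varepsilon_N}-x^i\|_{L^1(0,T)}\le\delta\,.
\end{equation}

\subsection{Approximation by direct comparison}

We now prove the main theorem, which is \cite[Theorem~4.11]{AFH} with an explicit constant.

\begin{theorem}\label{t.main}
Let $\delta>0$, and let $\varepsilon_N>0$ satisfy \eqref{e.choice}. Assume that $\eta^N_{\varepsilon_N}$ converges narrowly to $\eta^\delta=\eta^\delta_t\otimes\Leb$, and that $(V_N)_N$ has the uniform approximation property with respect to $\eta^\delta$. Let $\hat E_N$ minimize $\J_N$ over $V_N$. Then a subsequence of $(\hat E_N)_N$ converges in $W^{1,\infty}(Q)$ to some $\hat E_\delta\in X_{M,R}$, and every such limit satisfies
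\begin{equation}\label{e.main}
\J_{\eta^\delta}(\hat E_\delta)\le\frac{6M(M+R)}{T}\,\delta\,.
\end{equation}
If the assumptions hold for each $\delta$ in a null sequence, then, along a subsequence, $\hat E_\delta$ converges in $W^{1,\infty}(Q)$ to some $\hat E\in X_{M,R}$, and $\eta^\delta$ converges narrowly to $\eta=\eta_t\otimes\Leb$ for a Borel family of probability measures $(\eta_t)_{t\in[0,T]}$. Moreover,
\[
\J_\eta(\hat E)=0\qquad\text{and}\qquad\nabla_x\hat E=\nabla_xE\ \text{ on }\supp\bar\eta\,.
\]
\end{theorem}

\begin{proof}
Write $\sigma_N:=\eta^N_{\varepsilon_N}$ and $L:=2M(M+R)/T$. For $F\in X_{M,R}$ and $|u|\le R$, the function $x\mapsto|\nabla_xF(t,x)-u|^2$ is $2M(M+R)$-Lipschitz on $\B_R$. Hence \eqref{e.choice} gives
\begin{equation}\label{e.close}
|\J_{\sigma_N}(F)-\J_N(F)|\le Ld_N\le L\delta\qquad\text{for all }F\in X_{M,R}\,.
\end{equation}
Since $\J_N(E)=0$ by \eqref{e.critical}, it follows from \eqref{e.cont} that $\J_{\eta^\delta}(E)\le L\delta$.

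Choose $F_N\in V_N$ with $\nabla_xF_N\to\nabla_xE$ on $\supp\bar\eta^\delta$. By \eqref{e.close} and minimality,
\begin{equation}\label{e.chain}
\J_{\sigma_N}(\hat E_N)\le\J_N(\hat E_N)+L\delta\le\J_N(F_N)+L\delta\le\J_{\sigma_N}(F_N)+2L\delta\,.
\end{equation}
Every subsequence has a further subsequence along which $\hat E_N\to\hat E_\delta$ and $F_N\to F$ in $W^{1,\infty}(Q)$, for some $\hat E_\delta,F\in X_{M,R}$. As $\nabla_xF=\nabla_xE$ on $\supp\bar\eta^\delta$, passing to the limit in \eqref{e.chain} by \eqref{e.cont} yields
\[
\J_{\eta^\delta}(\hat E_\delta)\le\J_{\eta^\delta}(F)+2L\delta=\J_{\eta^\delta}(E)+2L\delta\le3L\delta\,,
\]
which is \eqref{e.main}.

The measures $\eta^\delta$ have mass $T$ on the compact set $Q\times\B_R$. So, along a subsequence $\delta\to0$, we have $\eta^\delta\to\eta$ narrowly and $\hat E_\delta\to\hat E$ in $W^{1,\infty}(Q)$. The time marginal of $\eta$ is $\Leb$, like that of each $\eta^\delta$, and disintegration gives $\eta=\eta_t\otimes\Leb$. Applying \eqref{e.cont} to the bounds $\J_{\eta^\delta}(\hat E_\delta)\le3L\delta$ and $\J_{\eta^\delta}(E)\le L\delta$, we get $\J_\eta(\hat E)=\J_\eta(E)=0$. Thus $\nabla_x\hat E=u=\nabla_xE$ holds $\eta$-almost everywhere, and by continuity the two gradients agree on $\supp\bar\eta$.
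\end{proof}

\begin{remark}
In \cite[Theorem~4.11]{AFH} the numbers $\varepsilon_N$ are specified by reference to Proposition~4.5 there. In place of the choice \eqref{e.choice} made in its proof, one might assume only that $\varepsilon_N\to0$ and that its conclusion holds. That conclusion reads
\[
\widetilde\J_{\sigma_N}\le A(\J_N+\delta+\varepsilon_N)\quad\text{and}\quad\J_N\le A(\widetilde\J_{\sigma_N}+\delta+\varepsilon_N)\qquad\text{on }X_{M,R}\,,
\]
where $\widetilde\J_\mu(F):=\frac1T\int|\nabla_xF-\nabla_xE|^2\,\di\mu$ and $A$ is independent of $N$ and $\delta$. The same proof covers this reading. Indeed, \eqref{e.chain} becomes
\[
\widetilde\J_{\sigma_N}(\hat E_N)\le A^2\widetilde\J_{\sigma_N}(F_N)+(A^2+A)(\delta+\varepsilon_N)\,.
\]
Since $\widetilde\J$ also satisfies \eqref{e.cont}, in the limit $\widetilde\J_{\eta^\delta}(\hat E_\delta)\le(A^2+A)\delta$. Lemma~\ref{l.apriori} gives $\J_{\sigma_N}(E)\le C_0\varepsilon_N/T$, whence $\J_{\eta^\delta}(E)=0$ and $\widetilde\J_{\eta^\delta}=\J_{\eta^\delta}$. So \eqref{e.main} holds with the constant $A^2+A$, and the limit $\delta\to0$ is unchanged.
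\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} {\sc V.~Agostiniani and R.~Rossi}, {\em Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case}, J. Differential Equations, 263 (2017), pp.~7815--7855.

\bibitem{ARS} {\sc V.~Agostiniani, R.~Rossi, and G.~Savar\'e}, {\em Singularly perturbed gradient flows and evolution of critical points in infinite dimensions}, arXiv:2603.17458 (2026).

\bibitem{AFH} {\sc S.~Almi, M.~Fornasier, and R.~Huber}, {\em Data-driven evolutions of critical points}, arXiv:1911.00298 (2019).

\bibitem{AFKS} {\sc S.~Almi, M.~Fornasier, J.~Klemenc, and A.~Scagliotti}, {\em Balanced quasistatic evolutions of critical points in metric spaces}, arXiv:2506.09812 (2025).

\bibitem{Ba} {\sc S.~Baldo}, {\em Minimal interface criterion for phase transitions in mixtures of Cahn--Hilliard fluids}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 7 (1990), pp.~67--90.

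\bibitem{BFHM} {\sc M.~Bongini, M.~Fornasier, M.~Hansen, and M.~Maggioni}, {\em Inferring interaction rules from observations of evolutive systems I: The variational approach}, Math. Models Methods Appl. Sci., 27 (2017), pp.~909--951.

\bibitem{CS} {\sc F.~Cucker and S.~Smale}, {\em On the mathematical foundations of learning}, Bull. Amer. Math. Soc., 39 (2002), pp.~1--49.

\bibitem{EK} {\sc S.~N. Ethier and T.~G. Kurtz}, {\em Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{F} {\sc D.~Fra\v{n}kov\'a}, {\em Regulated functions}, Math. Bohem., 116 (1991), pp.~20--59.

\bibitem{J} {\sc A.~Jakubowski}, {\em On the Skorokhod topology}, Ann. Inst. H. Poincar\'e Probab. Statist., 22 (1986), pp.~263--285.

\bibitem{M} {\sc L.~Modica}, {\em The gradient theory of phase transitions and the minimal interface criterion}, Arch. Rational Mech. Anal., 98 (1987), pp.~123--142.

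\bibitem{SS} {\sc G.~Scilla and F.~Solombrino}, {\em Delayed loss of stability in singularly perturbed finite-dimensional gradient flows}, arXiv:1709.00737 (2017).

\bibitem{St} {\sc E.~M. Stein}, {\em Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{Z} {\sc C.~Zanini}, {\em Singular perturbations of finite dimensional gradient flows}, Discrete Contin. Dyn. Syst., 18 (2007), pp.~657--675.

\end{thebibliography}

\end{document}
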